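# The Complexity of Least-Squares Isotonic Smoothing on Taxonomies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classifier scores on a taxonomy can be made consistent by replacing them with the nearest scores in which every class equals the maximum of its children. Punera and Ghosh introduced this smoothing problem, along with a regularized version, and solved both in polynomial time for the $L_1$ distance. We determine their complexity for squared error. On a tree with $n$ nodes, dynamic programming finds an exact optimum in time $n^{O(\log n)}$ for arbitrary node weights, and in time $n^{O(\sqrt{\log n})}$ for equal weights. Under the Exponential Time Hypothesis, both exponents are optimal up to a constant factor, so the problem is neither polynomial nor NP-hard. The lower bounds hold for every fixed positive regularization penalty, whereas penalty zero admits an $O(n\log n)$ algorithm.

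**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Hierarchical Classification, Regularized Isotonic Regression, Dynamic Programming, Quasi-Polynomial Time

## 1. INTRODUCTION

When the classes of a taxonomy are scored by separate classifiers, the scores can contradict each other. A document may score high for a topic and low for all of its subtopics. Punera and Ghosh [13] repair such scores by requiring, or encouraging through a penalty, that each parent equal the maximum of its children. In their experiments this requirement accounts for nearly all of the gain in accuracy, while ordinary isotonic regression changes little.

They measure the repair in the $L_1$ distance and remark that other distances are possible. The natural alternative is squared error, which gives the maximum likelihood repair under Gaussian noise. It arises in two forms.

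- **Scenario A**: The classifiers differ in reliability, and each squared error carries its own weight.
- **Scenario B**: The classifiers are equally reliable. With hard constraints, smoothing is then the Euclidean projection onto the consistent score vectors.

The algorithm of [13] depends on the fact that some $L_1$ optimum uses only input values. A least-squares optimum uses averages over connected sets of nodes, and there can be exponentially many of those. The problem is also nonconvex. We know of no earlier subexponential exact algorithm, and no hardness result, for either scenario.

OUR CONTRIBUTION.
We settle both scenarios. The table assumes numbers of polynomial bit length, and its lower bounds assume the Exponential Time Hypothesis (ETH).

| | Upper bound | Lower bound |
|---|---|---|
| Arbitrary weights | $n^{O(\log n)}$ (Theorem 2.6) | $n^{\Omega(\log n)}$ (Theorem 3.6) |
| Equal weights | $n^{O(\sqrt{\log n})}$ (Theorem 2.8) | $n^{\Omega(\sqrt{\log n})}$ (Theorem 3.10) |

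The square root has the same origin in both bounds. A skeleton with $r$ branches can multiply the number of local optima by $r^{\Theta(\log r)}$. This needs a comparable ratio between weights, and $n$ unit weights can imitate only a polynomial ratio. The two effects balance at $\log r=\Theta(\sqrt{\log n})$.

## 2. LEAST-SQUARES ISOTONIC SMOOTHING

We state the problem and the algorithm, and then analyze the algorithm for each scenario.

NOTATION.
Let $T$ be a rooted tree with $n\ge2$ nodes, and let $T_v$ be the subtree rooted at $v$. Node $v$ has a score $x_v\in[0,1]$, a weight $w_v>0$ and a penalty $\gamma_v\in[0,\infty]$. Finite inputs are rationals of at most $B$ bits. We scale the objective so that the least weight is $1$. The largest weight is $\rho$, and the total weight is $W\le n\rho$. Logarithms are binary, and a *quadratic* is a polynomial of degree at most two.

### 2.1 Formulation

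PROPERTY 2.1 (STRICT MONOTONICITY [13]). *Every internal node $v$ satisfies $y_v=\max_{u\in\mathrm{child}(v)}y_u$.*

PROBLEM 2.2. *Subject to $y_u\le y_{\mathrm{parent}(u)}$ for all non-root $u$, minimize*

$$\sum_v w_v(y_v-x_v)^2+\sum_{v\text{ internal}}\gamma_v\Big(y_v-\max_{u\in\mathrm{child}(v)}y_u\Big).$$

An instance is *strict* if all penalties are infinite, so that Property 2.1 is a constraint.

*Clipping* replaces every $y_v$ by $\max\{y_v,c\}$, or every $y_v$ by $\min\{y_v,c\}$. It preserves the order constraints and increases no parent-child difference. Hence optimal values lie between the least and the largest score.

Let $f_v(t)$ be the least cost of $T_v$ when $y_v=t$. Put $\lambda_v=\gamma_{\mathrm{parent}(v)}$, with $\lambda_v=\infty$ at the root, and define

$$g_v(t)=\min_{s\le t}f_v(s),\qquad e_v(t)=\min_{s\le t}\,[f_v(s)+\lambda_v(t-s)].\tag{1}$$

Here $e_v=f_v$ if $\lambda_v=\infty$. Always $g_v\le e_v\le f_v$. Choosing the child that pays the penalty gives

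$$f_v(t)=w_v(t-x_v)^2+\sum_{u\in\mathrm{child}(v)}g_u(t)+\min_{u\in\mathrm{child}(v)}[e_u(t)-g_u(t)],\tag{2}$$

where a leaf has only the first term. This is the recursion of [13] over a continuous range of values.

```
Algorithm SMOOTH
1. From the leaves upward, compute f_v, g_v, e_v on [0,1] by (1) and (2),
   storing each function as the list of its maximal quadratic pieces.
2. Give the root a value that minimizes its function f.
3. From the root downward, recover the minimizers in (2) and (1).
```

The task is to bound the number of pieces.

PRELIMINARY FACTS.
Call $s$ a *critical point* of $v$, with *multiplier* $\lambda$, if $\lambda\in\{0,\lambda_v\}$ is finite and $s$ is a local minimum of $f_v(t)-\lambda t$. Each minimum in (1) is attained at $t$ or at a critical point.

LEMMA 2.3.

*(a) The function $f_v(t)-Wt^2$ is concave. In particular, $f_v'(s)$ exists and equals $\lambda$ at a critical point with multiplier $\lambda$.*

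*(b) The function $f_v$ has finitely many quadratic pieces. The leading coefficient of each is the weight of a subset of $T_v$ containing $v$. Each piece of $g_v$ or $e_v$ is a piece of $f_v$, or is linear with slope $0$ or $\lambda_v$ respectively.*

*(c) Critical points are rationals of $O(nB)$ bits, and all pieces have rational coefficients of $(nB)^{O(1)}$ bits.*

PROOF. Write $y_u=t+z_u$. The constraints and penalties depend only on $z$. For fixed $z$, the cost minus $Wt^2$ is concave in $t$. Taking the infimum over $z$ proves (a).

Part (b) follows by induction from (1) and (2), since finitely many strictly convex pieces give finitely many critical points. The same induction writes each piece as a sum of $O(n)$ loss and penalty terms whose arguments are $t$ or critical points. The derivative of a piece involves only input numbers, so its roots, and the points where it equals $\lambda_v$, have $O(nB)$ bits. This proves (c). □

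Breakpoints are therefore roots of rational quadratics of polynomial size, and can be compared exactly in polynomial time. So SMOOTH is exact, and its running time is polynomial in $n$, $B$ and the number of pieces. We will also use the standard fact that the minimum of $j$ quadratics has at most $2j-1$ pieces [14].

### 2.2 Analysis for Arbitrary Weights

A node $v$ is *simple* on an interval $J$ if each of $f_v,g_v,e_v$ is a single quadratic there. A node $u$ is *linked* to a proper ancestor $v$ on $J$ if

$$f_v=\min\{a+e_u,\ b+g_u,\ c\}\quad\text{on }J,$$

where $a,b,c$ are quadratics and $a\le b$ on $J$. We allow $b$ and $c$ to be $+\infty$.

By (2), a child $u$ is linked to its parent $v$ whenever its siblings are simple and the minimum of $e-g$ over the siblings is a single quadratic, or there are no siblings. In this link $c=+\infty$, and $a$ is $w_v(t-x_v)^2$ plus the siblings' functions $g$.

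LEMMA 2.4. *Let $u$ be linked to $v$ on $J$.*

*(a) On each interval of some finite partition of $J$, either $f_v=a+f_u$, or $f_v'$ is one of the three affine functions $a'+\lambda_u$, $b'$, $c'$.*

*(b) If $u$ has no critical point inside $J$, then each of $g_u,e_u$ is the minimum of $f_u$ and at most one linear function. Moreover, $f_v$ is the minimum of $a+f_u$ and at most three quadratics.*

PROOF. Wherever $g_u=f_u$, we have $e_u=f_u$ and $a+e_u\le b+g_u$. With Lemma 2.3(b), this gives (a).

For (b), let $\alpha$ be the left end of $J$. On $J$ we have $g_u=\min\{f_u,g_u(\alpha)\}$ and, if $\lambda_u$ is finite, $e_u=\min\{f_u,\ e_u(\alpha)+\lambda_u(t-\alpha)\}$. Substitute these and use $a\le b$. □

The formulas for $g_u$ and $e_u$ hold whether or not $u$ is linked to anything.

LEMMA 2.5. *Suppose that, on $J$, the function $f_{v_1}$ is a quadratic and $v_i$ is linked to $v_{i+1}$ for $1\le i<p$. Then $J$ can be cut into $O(p^4)$ intervals on which all the $v_i$ are simple.*

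PROOF. By Lemma 2.4(a), the pieces of $f_{v_i}$ have at most $3i$ distinct derivatives. Each has positive slope, so $v_i$ has at most $6i$ critical points inside $J$. Cut at all $O(p^2)$ such points. On each resulting interval, Lemma 2.4(b) makes each of $f_{v_i},g_{v_i},e_{v_i}$ a minimum of $O(p)$ quadratics. A further $O(p^2)$ cuts per interval suffice. □

SKELETONS.
Let $\Pi(s)$ be the least number such that, for every $T_v$ with at most $s$ nodes, $[0,1]$ can be cut into at most $\Pi(s)$ intervals on which all nodes of $T_v$ are simple. Put $\Pi(s)=1$ for $s<1$.

Fix a subtree with $s$ nodes and a parameter $r\ge2$. Its *skeleton* $K$ consists of its nodes $v$ with $|T_v|>s/r$. The skeleton has fewer than $r$ leaves. It therefore splits into fewer than $2r$ *segments*, which are maximal upward paths $v_1,\dots,v_p$ in which $v_i$ is the only child of $v_{i+1}$ in $K$.

Overlay the partitions of the subtrees hanging off $K$. Then cut further so that, at each node of $K$, the minimum of $e-g$ over its children outside $K$ is one quadratic, if it has such children. This produces $O(n^2)\Pi(s/r)$ *base intervals*. On each of them, consecutive nodes of every segment are linked.

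THEOREM 2.6. SMOOTH *solves Problem 2.2 exactly in time $n^{O(\log n)}B^{O(1)}$.*

PROOF. Take $r=2$. The skeleton is one segment, and $f_{v_1}$ is a quadratic on every base interval. Lemma 2.5 gives $\Pi(s)\le O(n^6)\Pi(s/2)$. □

### 2.3 Analysis for Comparable Weights

The preceding bound allows all nodes of a segment to have critical points in the same small intervals. When the weights are comparable, few cuts are needed to separate them.

LEMMA 2.7. *Given a segment, every base interval can be cut into $(n\rho B)^{O(1)}$ intervals, inside each of which at most two nodes of the segment have critical points.*

PROOF. Let $a_i$ be the quadratic $a$ in the link from $v_{i-1}$ to $v_i$. Put $A_i=a_2+\dots+a_i$, with $A_1=0$. The leading coefficients of the $A_i$ lie in $[0,W]$ and differ pairwise by at least $1$.

By Lemma 2.4(a), immediately to the right of any point, either $f_{v_i}=A_i+f_{v_1}$ or $f_{v_i}'$ belongs to a fixed list of at most $3i$ affine functions. The second case accounts for $O(n^2)$ critical points in all. Cut at these.

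We treat the multipliers $0$ and $\lambda_{v_i}$ separately. Accordingly, let $L_i=A_i'$ for all $i$, or let $L_i=A_i'-\lambda_{v_i}$ for all $i$ with $\lambda_{v_i}$ finite. Let $\phi$ be the right derivative of $f_{v_1}$. Each remaining critical point $s$ of $v_i$ satisfies

$$\phi(s)+L_i(s)=0.$$

For $i\ne j$, the function $L_i-L_j$ has a unique root $z_{ij}$, and $|L_i(t)-L_j(t)|\ge2|t-z_{ij}|$.

By Lemma 2.3(c), there is $\delta=2^{-O(nB)}$ such that distinct critical points are more than $2\delta$ apart. Cut at all points $z_{ij}\pm\delta(1+1/(3W))^h$, for integers $h\ge0$, that lie in the base interval. This takes $O(W\log(1/\delta))$ cuts per pair. Also cut at the critical point, if any, within $\delta$ of each $z_{ij}$.

Consider a resulting interval $I$ that still has a critical point inside. Its distance from every $z_{ij}$ is at least $3W|I|$, so $|L_i-L_j|\ge6W|I|$ on $I$. Let $s\le s'$ be critical points of $v_i$ and $v_j$ inside $I$, with $i\neq j$. Lemma 2.3(a) gives

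$$L_i(s)=-\phi(s)\le-\phi(s')+2W|I|=L_j(s')+2W|I|\le L_j(s)+4W|I|.$$

Hence $L_i<L_j$ throughout $I$. From left to right, the critical points thus appear in the order of their functions $L_i$, and fewer than $n$ cuts separate those of different nodes. Overlaying the partitions for the two kinds of multiplier finishes the proof. □

THEOREM 2.8. SMOOTH *solves Problem 2.2 exactly in time $n^{O(\sqrt{\log(n\rho B)})}B^{O(1)}$.*

PROOF. Let $2\le r\le2n$. We refine a base interval in three steps.

*Step 1.* Apply Lemma 2.7 to all segments and overlay the partitions. On a resulting interval, mark the two ends of each segment and all skeleton nodes with a critical point inside the interval. There are $O(r)$ marked nodes.

Let $u$ and $v$ be consecutive marked nodes of a segment, with $u$ lower. Apply Lemma 2.4(b) to the nodes strictly between them. This writes $f_v$ as the minimum of $A+f_{\mathrm{parent}(u)}$, for a quadratic $A$, and $O(n)$ other quadratics. After $O(n)$ cuts per pair, $u$ is therefore linked to $v$.

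*Step 2.* We make the marked nodes simple. Let $z$ be the top of a segment, with $\ell$ skeleton leaves in $T_z$. We bound the number $N(\ell)$ of intervals needed for the marked nodes of $T_z$.

The nodes of $T_z$ whose subtrees contain more than $\ell/2$ skeleton leaves form a path made of whole segments. At most $r$ skeleton subtrees hang off this path. Treat them recursively and overlay the partitions.

On each resulting interval, $O(r)$ cuts ensure that, at every segment bottom on the path, the minimum of $e-g$ over the children off the path is one quadratic. The marked nodes of the path now satisfy Lemma 2.5 with $p=O(r)$. Hence $N(\ell)\le O(r^6)N(\ell/2)$, with $N(\ell)=1$ for $\ell<1$. So $N(r)=r^{O(\log r)}$.

*Step 3.* The bottom of each segment is now simple. Applying Lemma 2.5 to every segment makes all nodes simple, at the cost of a factor $n^{O(1)}$.

Altogether,

$$\Pi(s)\le(n\rho B)^{O(1)}\,r^{O(\log r)}\,\Pi(s/r).$$

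Put $L=\log(n\rho B)$. If $\sqrt L>\log n$, use Theorem 2.6. Otherwise take $r=2^{\lceil\sqrt L\rceil}$. The recursion has $O(\log n/\sqrt L)$ levels, and each costs a factor $2^{O(L)}$. □

COMPLEXITY. When $\rho$ and $B$ are polynomial in $n$, as in Scenario B, the time and space are $n^{O(\sqrt{\log n})}$. Skeletons are used only in the analysis, so the same algorithm attains both bounds.

## 3. LOWER BOUNDS

We now show that both exponents are optimal. ETH states that, for some $c>0$, 3-SAT on $N$ variables has no $O(2^{cN})$ time algorithm [7]. The lower bounds apply to deciding whether the optimum of Problem 2.2 is at most a given rational number.

### 3.1 Setup

GADGETS.
A *tied tree* is a strict instance with arbitrary real scores in which some edges, called *ties*, must have equal values at their ends. Its cost may include an additive constant. Its *value function* $F(t)$ is its least cost when the root has value $t$. We write $F^\downarrow(t)=\min_{s\le t}F(s)$. Three facts will be used freely.

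- If a node has a tied child, its untied children need only be no larger than it.
- Any linear function of the node values can be added to the cost, by changing the scores and the constant.
- *Translating* by $c$, which adds $c$ to all scores, changes the value function to $F(t-c)$.

A *gadget* is a tied tree with a designated leaf, its *port*, joined to the root by a path of ties.

Given a tied tree and a gadget for each of its nodes, we can *substitute* the gadgets for the nodes. The root of each gadget is hung from the port of the parent's gadget, by a tie if the original edge was one. The result minimizes $\sum_vF_v(y_v)$ over the feasible vectors $y$ of the original tree, where $F_v$ is the value function of the gadget for $v$. If the original tree is a gadget, so is the result.

A gadget *selects* a nonempty finite set $Z$ *with error* $\zeta$ if

$$F(z)\le\zeta\quad(z\in Z),\qquad F(t)\ge\tfrac12\,\mathrm{dist}(t,Z)^2-\zeta\quad(t\in\mathbb R).$$

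LEMMA 3.1. *Consider a tied tree with $\nu$ nodes, weights in $[1,X]$ and scores in $[-X,X]$, where $X\geq 2$. There is $M=(\nu X)^{O(1)}$ with the following properties.*

*(a) Replacing every tie by an ordinary edge with added cost $M(y_{\rm parent}-y_{\rm child})$ preserves the optimum, and preserves $F(t)$ for $|t|\le X$.*

*(b) If there are no ties, replacing the infinite penalties by any penalties of at least $M$ preserves the optimum.*

PROOF. A minimizer of the relaxed problem costs no more than a constant vector, so its entries are bounded by $(\nu X)^{O(1)}$, independently of $M$. Let $h$ be its total violation.

Close each violated tie by raising the child's whole subtree. In case (b), raise the subtree of a largest child instead. All other edge differences and the root value are unchanged. Each value rises by at most $h$ and stays at most the root value. The squared error grows by at most $(\nu X)^{O(1)}h$, while at least $Mh$ is saved. For suitable $M$, this forces $h=0$. □

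The added costs in (a) are linear, so (a) yields an ordinary strict instance. Multiplying all scores and penalties by $\theta$ multiplies the optimum by $\theta^2$. Thus (b), scaling and translation produce an equivalent instance with scores in $[0,1]$ and any prescribed common penalty $\gamma>0$. It therefore suffices to prove hardness for tied trees.

The *top block* of a solution is the set of nodes that share the value of the root.

LEMMA 3.2. *Suppose that, for every root value $t$ in an interval, some optimal solution has top block $S$. Then $F'(t)=\sum_{v\in S}2w_v(t-x_v)$ inside that interval.*

PROOF. Moving $S$ slightly up or down preserves feasibility. This gives a smooth upper bound on $F$ that is tight at $t$, so the formula holds wherever $F$ is differentiable. The proof of Lemma 2.3(a) shows that $F$ is locally Lipschitz, so we may integrate. □

ENCODING A FORMULA.

LEMMA 3.3. *Let $\Sigma$ consist of a symbol $\bot$ and at least $2^s$ other symbols. Let $\pi:\Sigma^k\to\mathbb R$ send distinct strings to points at least $g$ apart, and be least at $(\bot,\dots,\bot)$. Suppose that every nonempty set $\pi(A_1\times\dots\times A_k)$ has a gadget selecting it with error $\zeta$.*

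*Then a 3-CNF formula with $ks$ variables and $q$ clauses yields a tied tree made of at most $\nu=4q+1$ such gadgets. Its optimum is at most $\nu\zeta$ if the formula is satisfiable, and at least $g^2/8-\nu\zeta$ otherwise.*

PROOF. Split the variables into $k$ groups of size $s$. Let each symbol other than $\bot$ encode an assignment to a group, with every assignment represented.

Take a root with one tied child per clause, and give each clause node one untied leaf per literal. For the root and the clause nodes, substitute gadgets selecting $\pi((\Sigma\setminus\{\bot\})^k)$. For a literal in group $j$, let $A_j$ consist of $\bot$ and the symbols that satisfy the literal, and let every other factor be $\Sigma$.

Suppose a string $\sigma$ encodes a satisfying assignment. Give the false literals the value $\pi(\bot,\dots,\bot)$, and give all other nodes the value $\pi(\sigma)$. This is feasible and costs at most $\nu\zeta$.

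Conversely, if the cost is below $g^2/8-\nu\zeta$, every node is at distance less than $g/2$ from its selected set. The root value then identifies a unique string $\sigma$, which avoids $\bot$. By Property 2.1, each clause has a literal with the same value as the root. That literal's set contains $\pi(\sigma)$, so $\sigma$ satisfies it. □

PARAMETER SETTINGS.
Let $k$ be large, and put

$$m=2^k+1,\qquad \varepsilon_j=(32m)^{-j},\qquad \varepsilon=\varepsilon_k,\qquad \Delta_j=4m\varepsilon_j=\varepsilon_{j-1}/8.$$

Given nonempty *digit sets* $D_1,\dots,D_k\subseteq\{1,\dots,m\}$, define

$$Z_j=\Big\{-\sum_{l\le j}d_l\varepsilon_l:\ d_l\in D_l\Big\},\qquad Z_0=\{0\},\qquad Z=Z_k.$$

Since $\sum_{l>j}m\varepsilon_l\le\varepsilon_j/31$, different digit strings give points of $Z_j$ at least $\varepsilon_j$ apart. Also $Z\subset(-1/16,0)$.

### 3.2 Results for Scenario A

We first describe a function that vanishes exactly on $Z$. Each level uses two copies of the previous level and multiplies the number of zeros by up to $m$. Let $\Phi_0(t)=t^2$ and

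$$\Phi_j(t)=\min_{\delta\in\varepsilon_jD_j,\ \ s\le t+\Delta_j}\big[\Phi_{j-1}(t)+\Phi_{j-1}(s)+2\delta(t-s)+2\delta^2\big].\tag{3}$$

LEMMA 3.4. *For all $t$, $\Phi_j(t)\ge\mathrm{dist}(t,Z_j)^2$. If $z\in Z_j$ and $|t-z|\le\varepsilon_j/4$, then $\Phi_j(t)=(t-z)^2$. In that case, for $j\ge 1$, the bracket in (3) exceeds its minimum by at least $\varepsilon_j^2/2$ whenever $\delta/\varepsilon_j$ is not the last digit of $z$, or $s=t+\Delta_j$.*

PROOF. We use induction on $j$. Let $p,p'$ be points of $Z_{j-1}$ nearest to $t,s$ respectively, and put $u=t-p$ and $u'=s-p'$. The bracket is at least

$$(u+\delta)^2+(u'-\delta)^2+2\delta(p-p').\tag{4}$$

If $p'\le p$, this is at least $(u+\delta)^2$. Otherwise let $G=p'-p\ge8\Delta_j\ge32\delta$. Since $u\le G/2$, we have $u'\le u-G+\Delta_j\le-3G/8$. Thus $(u'-\delta)^2\ge9G^2/64\ge2\delta G$, and (4) is again at least $(u+\delta)^2$. As $p-\delta\in Z_j$, the first claim follows.

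Now let $|t-z|\le\varepsilon_j/4$. Then $z=p-\delta^*$ for some $\delta^*\in\varepsilon_jD_j$. The choice $\delta=\delta^*$, $s=p+\delta^*$ is feasible. Both $s$ and $t$ are within $\varepsilon_{j-1}/4$ of $p$, so by induction this choice costs exactly $(t-z)^2$.

Any other $\delta$ costs at least $(3\varepsilon_j/4)^2\ge(t-z)^2+\varepsilon_j^2/2$. If $\delta=\delta^*$ and $s=t+\Delta_j$, then $p'=p$ and $u'-\delta\ge\varepsilon_j$, so (4) gives the last claim. □

LEMMA 3.5. *There is an absolute constant $C$ such that the following holds for $0<\zeta\le\varepsilon^2/8$ and $0<\eta\le2^{-Ck}\zeta^2$. Some gadget with $2^{O(k)}$ nodes, of weights $1$ and $\eta$, selects $Z$ with error $\zeta$. With $\omega=1+(k(m+1)+1)\eta$, it satisfies*

$$F(t)=\omega(t-z)^2+F(z)\qquad(z\in Z,\ |t-z|\le\varepsilon/4).$$

PROOF. Call nodes of weight $1$ *heavy* and nodes of weight $\eta$ *light*.

*Construction.* Let $H_0$ be one heavy node with score $0$. To build $H_j$, list $\varepsilon_jD_j$ as $\delta_1<\dots<\delta_\mu$ and put

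$$c_i=2\delta_i^2-2\delta_i\Delta_j,\qquad \beta_i=c_i-c_\mu\in[0,1],\qquad n_i=m+1-i,$$

$$q_i=1+\big\lfloor\sqrt{\beta_i/(n_i\eta)}\big\rfloor,\qquad \sigma_i=2\omega\delta_i-2n_i\eta q_i.$$

Take a copy of $H_{j-1}$. Tie to its root the top of a downward path of $\mu$ light nodes with score $0$, and call their values $y_1,\dots,y_\mu$. Below the last of them, hang a second copy of $H_{j-1}$ translated by $-\Delta_j$, and call its root value $y_{\mu+1}$.

Give the $i$th path node a second child, the top of a *side chain* of $n_i$ light nodes with score $-q_i$. By Property 2.1, all nodes of a side chain have the same value. Add $c_\mu+\sum_i\sigma_i(y_i-y_{i+1})$ to the cost. This defines $H_j$.

The gadget is $H_k$ with a light port of score $0$ tied to its root. Since $|H_j|\le2|H_{j-1}|+O(m^2)$, it has $2^{O(k)}$ nodes.

*Comparison with $\Phi_k$.* If the path *descends* at $i$, meaning $y_i>y_{i+1}$, then side chain $i$ must have value $y_i$. Otherwise its best value is $\min\{y_i,-q_i\}$. We always give side chains these values. Define the *ideal cost* as the sum of the heavy squares and, for each path,

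$$c_\mu+\sum_i\big(2\delta_i(y_i-y_{i+1})+\beta_i\mathbf 1[y_i>y_{i+1}]\big).\tag{5}$$

Put $t=y_1$ and $s=y_{\mu+1}+\Delta_j$. If the first descent is at $i$, then (5) is at least $2\delta_i(t-s)+2\delta_i^2$, with equality when there is no other descent. If there is no descent, (5) equals the same expression with $i=\mu$ and $s=t+\Delta_j$, and $\mu$ is the best index for that $s$. So the least ideal cost with root value $t$ is $\Phi_k(t)$.

The quantities $n_i\eta q_i$, $|n_i\eta q_i^2-\beta_i|$ and $|\sigma_i-2\delta_i|$ are all at most $2^{O(k)}\sqrt\eta$. In particular, $\sigma_i\ge0$. Hence both the true cost and the ideal cost are sums of nonnegative terms and a constant of at least $-2^k$.

Suppose either cost is at most $4^{k+1}$. Then all heavy values are bounded by $2^{O(k)}$. So are all path values, because each lies between two heavy values. The two costs therefore differ by at most $2^{O(k)}\sqrt\eta$, which is at most $\zeta$ for large $C$.

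By Lemma 3.4, this proves the selection inequalities for $|t|\le2^k$. For larger $|t|$, use $F(t)\ge t^2-2^k\ge\frac12\mathrm{dist}(t,Z)^2$.

*Exact shape near $z$.* Let $|t-z|\le\varepsilon/4$. For each $j$, the point $t$ is within $\varepsilon_j/4$ of the truncation of $z$ to $j$ digits. The ideal cost is $t^2$ plus the contributions of the $k$ paths tied to the root, together with their subtrees. The $j$th contribution is at least $\Phi_j(t)-\Phi_{j-1}(t)$.

A true optimum has ideal cost at most $\Phi_k(t)+2\zeta<\Phi_k(t)+\varepsilon^2/2$. By Lemma 3.4, its $j$th path must therefore first descend at the index $i$ that corresponds to the $j$th digit of $z$. The earlier side chains have values at most $-1<t$.

So this path contributes exactly $i+n_i=m+1$ light nodes to the top block. Their contribution to the derivative in Lemma 3.2 is

$$2i\eta t+2n_i\eta(t+q_i)+\sigma_i=2(m+1)\eta t+2\omega\delta_i.$$

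Adding the root, the port and all $k$ paths gives $F'(t)=2\omega(t-z)$. □

THEOREM 3.6. *Assume ETH, and fix a common penalty $\gamma$ that is a positive rational or $\infty$. For some $c>0$, Problem 2.2 cannot be solved in time $O(n^{c\log n})$. This holds even with only two distinct weights and numbers of $O(\log^2n)$ bits.*

PROOF. Take a formula with $k^2$ variables and no repeated clauses, so that $\nu=O(k^6)$. Apply Lemma 3.3 with

$$\Sigma=\{1,\dots,m\},\quad \bot=m,\quad \pi(d)=-\sum_jd_j\varepsilon_j,\quad g=\varepsilon,\quad \zeta=\varepsilon^2/(32\nu).$$

Lemma 3.5 supplies the gadgets, with $\eta=2^{-\Theta(k^2)}$. Multiply the cost by $1/\eta$ and apply Lemma 3.1.

In time $2^{O(k)}$ we obtain an instance with $n=2^{\Theta(k)}$ nodes and $O(k^2)$-bit numbers whose optimum decides the formula. Time $O(n^{c\log n})$ is $2^{O(ck^2)}$, which contradicts ETH for small $c$. □

### 3.3 Results for Scenario B

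A node of integer weight $b$ can be replaced by a path of $b$ unit nodes. Doing this in Lemma 3.5 spends $2^{O(k^2)}$ nodes on about $2^{k^2}$ minima, which proves nothing.

We will instead substitute the construction into itself $k$ times. Each round multiplies the number of minima by $2^{k^2}$, but uses up only a factor $O(k)$ of the ratio between the two weights. The large ratio is thus paid for only once. For this we need gadgets that imitate a heavy or a light node, exactly, at many locations.

Let $P$ be the set $Z$ obtained when all digit sets are $\{1,\dots,m-1\}$, so $|P|=2^{k^2}$. Put $R=\varepsilon/100$, and let $0<\tau\le R^2/100$.

A *stand-in of weight* $w$ is a gadget whose value function $V$ is nonnegative and satisfies, for every $p\in P$:

- **(S1)** $V(t)=w(t-p)^2+V(p)$ for $|t-p|\le R$;
- **(S2)** $V(t)\ge V(p-\tau)$ for $t\le p-\tau$.

Call a pair of positive weights $(a,b)$ *admissible* if $b\ge32$ and $a/b\le2^{-Ck}\tau^4$. For such a pair, put

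$$a'=(3k+2)a,\qquad b'=b+(k(m+1)+1)a.\tag{6}$$

LEMMA 3.7. *There is $\Gamma=2^{O(k)}$, independent of $\tau,a,b$, with the following property. For every admissible pair there are stand-ins of weights $a'$ and $b'$, each built from at most $\Gamma$ nodes of weights $a$ and $b$, and each satisfying $V(p)\le\Gamma\tau b$ on $P$.*

PROOF. Divide all costs by $b$ and put $\eta=a/b$.

*Tilting.* For any digit sets, take $F$ from Lemma 3.5 with $\zeta=\tau^2$, and form the gadget with value function

$$Q_Z(t)=F(t+\tau/\omega)-2\tau t-\tau^2/\omega.$$

For $z\in Z$ and $|t-z|\le\varepsilon/5$, expanding the square gives

$$Q_Z(t)=\omega(t-z)^2+Q_Z(z),\qquad Q_Z(z)\le-2\tau z+\tau^2\le\tau.\tag{7}$$

For arbitrary $t$, let $z'\in Z$ be nearest to $t+\tau/\omega$, and put $v=t+\tau/\omega-z'$. Then

$$Q_Z(t)\ge\tfrac12v^2-2\tau v-2\tau z'-\tau^2\ge\tfrac18(t-z')^2-2\tau z'-6\tau^2.\tag{8}$$

It follows that

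$$Q_Z(t)\ge Q_Z(z)+\tau\varepsilon\qquad(z\in Z,\ t\le z-R).\tag{9}$$

Indeed, if $z'<z$, then $Q_Z(t)-Q_Z(z)\ge2\tau\varepsilon-7\tau^2$. Otherwise the difference is at least $R^2/8-6\tau^2-\tau$. By (7) and (9), $z$ is the unique minimizer of $Q_Z$ on $(-\infty,z+\varepsilon/5]$.

*The heavy stand-in.* By (7)–(9), $Q_P+6\tau^2$ is a stand-in of weight $\omega=b'/b$.

*The light stand-in.* Here heavy gadgets must decide which light nodes join the top block, while staying out of it themselves.

For $1\le j\le k$ and $1\le i<m$, let $Z_{ji}$ be given by $D_j=\{i,m\}$, with all other digit sets equal to $\{1,\dots,m\}$. Write $Q_{ji}=Q_{Z_{ji}}$. Every $Z_{ji}$ contains the point $z_0$ whose digits are all $m$, and $z_0\le p-\varepsilon$ for all $p\in P$.

Put $\kappa=(3k+2)/2$. Take a light root with cost $\eta t^2-4k\kappa\eta t$. Tie to it a port and nodes $v_1,\dots,v_k$, all light with score $0$. Give $v_j$ untied light children $u_{j1},\dots,u_{j,m-1}$. Each $u_{ji}$ has a tied light leaf, and the two together cost

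$$\ell_{ji}(y)=2\eta(y+\kappa+\kappa i\varepsilon_j)^2.$$

Each $u_{ji}$ also has, as an untied child, the gadget $Q_{ji}$ translated by $-3R$. Its value function is therefore

$$\psi_{ji}(y)=\ell_{ji}(y)+Q_{ji}^\downarrow(y+3R).$$

On $[-1,1]$ we have $2\kappa\eta\le\ell_{ji}'\le8\kappa\eta$ and $\ell_{ji}<\tau\varepsilon$. Let $V_0$ be the value function of the whole tree.

Fix $p\in P$ with digits $d_1,\dots,d_k$, and let $|t-p|\le2R$. Some child of $v_j$ must take the value $t$. Choosing $u_{ji}$ incurs the extra cost $h_i=\psi_{ji}(t)-\psi_{ji}^\downarrow(t)$.

- If $i=d_j$, then $p\in Z_{ji}$. By (9), every $y\le p-4R$ has $\psi_{ji}(y)>\psi_{ji}(t)$. Hence $h_i\le\ell_{ji}(t)-\ell_{ji}(p-4R)\le48\kappa\eta R$.
- If $i\ne d_j$, then $\mathrm{dist}(p,Z_{ji})\ge\varepsilon$. By (8), $Q_{ji}>\tau\ge Q_{ji}(z_0)$ on $[p-\varepsilon/2,\,p+\varepsilon/2]$, so $Q_{ji}^\downarrow$ is constant there. Hence $h_i\ge\ell_{ji}(t)-\ell_{ji}(p-\varepsilon/2)\ge96\kappa\eta R$.

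So in an optimum, $u_{jd_j}$ is the only child of $v_j$ with value $t$. The gadget below it has root value $p-3R<t$. The top block thus consists of $3k+2$ light nodes, and Lemma 3.2 gives

$$V_0'(t)=2(3k+2)\eta t+4\kappa\eta\sum_jd_j\varepsilon_j=2(3k+2)\eta\,(t-p).\tag{10}$$

Next we bound $V_0$ to the left of $p$. Put $S(t)=\sum_{j,i}Q_{ji}^\downarrow(t+3R)$, which is nonincreasing. For all $t$ we have $V_0(t)\ge S(t)-4k^2\kappa^2\eta$. Placing all nodes outside the gadgets $Q_{ji}$ at $p$ gives $V_0(p)\le S(p)+2^{O(k)}\eta$. Therefore

$$V_0(t)\ge V_0(p)-2^{O(k)}\eta\qquad(t\le p).\tag{11}$$

Finally, give the root one more untied child, namely $Q_P$ translated by $-R$. This adds $Q_P^\downarrow(t+R)$ to $V_0$. The added term is nonincreasing and is constant for $|t-p|\le R$. By (9), it exceeds that constant by at least $\tau\varepsilon$ for $t\le p-2R$.

Now (10) gives (S1), and it gives (S2) for $t\ge p-2R$. For $t\le p-2R$, (S2) follows from (11), because $\tau\varepsilon$ exceeds $2^{O(k)}\eta$.

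Every $Q$ is at least $-6\tau^2$, and every term $Q^\downarrow$ is at most $\tau$ when $t=p$. Adding a constant of size $2^{O(k)}\tau$ therefore makes the value function nonnegative and leaves it at most $2^{O(k)}\tau$ on $P$. □

The heights $V(p)$ are small but unequal, and they would overwhelm the finer rounds of the construction. The next gadget cancels them. It is large, but each round needs only one copy.

LEMMA 3.8. *Let $(a,b)$ be admissible, $\emptyset\ne A\subseteq P$, and $\varphi:A\to[-b,0]$. There is a gadget with $O(|P|)$ nodes of weights $a$ and $b$, and root weight $b$, whose value function satisfies*

$$U(t)\ge\min_{p\in A}\,[b'(t-p)^2+\varphi(p)],$$

*with equality for $t\ge-1$.*

PROOF. Put $\Lambda=100b'/a$. For $p\in A$, define

$$x_p=-\Lambda+\frac{b'p}{2a},\qquad \mu_p=2a(x_p^2-\Lambda^2)+\frac{a\Lambda^2}6-b'p^2-\varphi(p),\qquad \bar x_p=x_p+\sqrt{\frac{3\mu_p}{2a}}.$$

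Then $a\Lambda^2/8\le\mu_p\le a\Lambda^2/5$, so $\bar x_p\le-1$.

All nodes except the root have weight $a$. Tie $k(m+1)-1$ children to the root, including the port and a node $v$. Together with the root they have weight $b'-2a$. Let their joint cost be $(b'-2a)t^2-4a\Lambda t$.

For each $p\in A$, give $v$ an untied child with score $x_p$. Give that child a tied leaf with score $x_p$ and an untied leaf with score $\bar x_p$. The child's value function is

$$2a(y-x_p)^2+a\max\{\bar x_p-y,0\}^2.$$

Its minimum is $\mu_p$, attained below $-1$.

Some child of $v$ has value $t$. Hence $U(t)$ is at least a constant plus

$$\min_p\big[(b'-2a)t^2-4a\Lambda t+2a(t-x_p)^2-\mu_p\big],$$

with equality for $t\ge-1$. The bracket equals $b'(t-p)^2+\varphi(p)+\frac{11}6a\Lambda^2$. Adjusting the additive constant finishes the proof. □

LEMMA 3.9. *Let $(a,b)$ be admissible. Let $G$ be a gadget with at most $\nu$ nodes of weights $a'$ and $b'$, root weight $b'$, and scores in $[-\theta,\theta]$. Suppose that $G$ selects a set $Y$ with error $0$, and that*

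$$\nu\Gamma\tau\le R^2/8,\qquad \theta\le\tau/(8\nu).$$

*Then for every nonempty $A\subseteq P$, some gadget with at most $\Gamma\nu+O(|P|)$ nodes of weights $a$ and $b$, and root weight $b$, selects $A+Y$ with error $0$.*

PROOF. Let $E(t)$ be the value function of $G$ without its additive constant. Its set of minimizers is $Y$, so $Y\subseteq[-\theta,\theta]$. Its minimum $E_0$ is at most $\nu b'\theta^2$.

Let $o$ be the root of $G$. For each node $v\ne o$, substitute the stand-in $V_v$ of its weight, translated by its score $x_v$. For $o$, substitute the gadget of Lemma 3.8, translated by $x_o$, with

$$\varphi(p)=-\sum_{v\ne o}V_v(p)\in[-bR^2/8,\,0].$$

The new value function $E^*(t)$ is the minimum of

$$U(t-x_o)+\sum_{v\ne o}V_v(y_v-x_v)$$

over the feasible vectors $y$ of $G$ with $y_o=t$. We show that $E^*-E_0$ selects $A+Y$.

Let $\xi=\mathrm{dist}(t-x_o,A)$, attained at $p$. If $\xi\le R/2$, then $U(t-x_o)=b'\xi^2+\varphi(p)$. Also $y_v-x_v\le p+R$ for all $v$, so (S1) and (S2) give $V_v(y_v-x_v)\ge V_v(p)$. Thus $E^*(t)\ge b'\xi^2$. If $\xi>R/2$, then $E^*(t)\ge b'\xi^2-bR^2/8$. In both cases,

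$$E^*(t)\ge b'\xi^2/2.\tag{12}$$

Suppose first that $|t-p|\le\tau/2$ for some $p\in A$. Clip $y$ from below at $p-\tau/2$. This preserves feasibility and the root value, and by (S1) and (S2) it increases no term. Afterwards every $y_v-x_v$ is within $\tau$ of $p$. The heights $V_v(p)$ cancel against $\varphi(p)$, and the cost is exactly

$$\sum_vw_v(y_v-p-x_v)^2.$$

The same clipping does not increase this last expression either. Hence $E^*(t)=E(t-p)$. This gives both selection inequalities for such $t$, which include all points of $A+Y$.

Otherwise $D=\mathrm{dist}(t,A)>\tau/2$. Then $\xi\ge D/2$, $E_0\le b'D^2/16$ and $\mathrm{dist}(t,A+Y)\le2D$. By (12),

$$E^*(t)-E_0\ge b'D^2/16\ge2D^2\ge\tfrac12\mathrm{dist}(t,A+Y)^2.\qquad\square$$

THEOREM 3.10. *Assume ETH, and fix a common penalty $\gamma$ that is a positive rational or $\infty$. For some $c>0$, Problem 2.2 with all weights equal to $1$ cannot be solved in time $O(n^{c\sqrt{\log n}})$. This holds even for scores of $O(\log^{3/2}n)$ bits.*

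PROOF. We choose the parameters in the following order.

1. Let $\nu^*=2^{O(k^2)}$ bound the first $k$ iterates of $\nu\mapsto\Gamma\nu+O(|P|)$, starting from $2$. This does not depend on $\tau$ or on the weights.
2. Put $\tau=R^2/(100\nu^*\Gamma)$ and $\theta=\tau/(8\nu^*)$.
3. Put $a_0=1$, and choose an integer $b_0=2^{\Theta(k^2)}$ with $(3k+2)^k/b_0\le2^{-Ck}\tau^4$. Obtain $(a_j,b_j)$ from $(a_{j-1},b_{j-1})$ by (6). All pairs with $j\le k$ are admissible.
4. The stand-ins and the gadgets of Lemma 3.8 for these pairs have scores bounded by $2^{O(k^2)}$. Let $X=2^{O(k^2)}$ exceed this bound by at least $1$, and put $\alpha=\theta/X$.

Fix nonempty sets $A_1,\dots,A_k\subseteq P$. Let $G_k$ be a root of weight $b_k$ with a tied port of weight $a_k$, both with score $0$. It selects $\{0\}$ with error $0$.

For $j=k,\dots,1$, apply Lemma 3.9 to $G_j$ and $A_j$, using the pair $(a_{j-1},b_{j-1})$. Then multiply all scores by $\alpha$ and the additive constant by $\alpha^2$, and call the result $G_{j-1}$. This scales the selected set by $\alpha$ and returns the scores to $[-\theta,\theta]$.

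The gadget $G_0$ has at most $\nu^*$ nodes, of weights $1$ and $b_0$. It selects $\pi(A_1\times\dots\times A_k)$ with error $0$, where

$$\pi(p_1,\dots,p_k)=\sum_{j=1}^k\alpha^jp_j.$$

Replace each node of weight $b_0$ by a tied path of $b_0$ unit nodes with the same score, and attach its children to the bottom of that path. The value function is unchanged, and the size is still $2^{O(k^2)}$.

Since $\alpha\le\varepsilon$, distinct strings in $P^k$ have images at least $g=\varepsilon\alpha^k/2=2^{-O(k^3)}$ apart. Apply Lemma 3.3 with $\Sigma=P$, $\bot=\min P$ and $s=k^2-1$. A formula with $k(k^2-1)$ variables and no repeated clauses becomes a unit-weight tied tree with $n=2^{\Theta(k^2)}$ nodes. Its optimum is $0$ if the formula is satisfiable, and at least $g^2/8$ otherwise. Remove the ties by Lemma 3.1(a).

It remains to check that the instance can be computed. A stand-in has $2^{O(k)}$ nodes and rational data. By Lemma 3.1(a) and Theorem 2.6, its heights $V(p)$ can be computed exactly in time $2^{O(k^2)}$. The only irrational numbers introduced are the square roots in Lemma 3.8, and they are not nested. So the scores and the additive constant can be computed to $O(k^3)$ bits in time $2^{O(k^2)}$.

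Apart from that constant, the optimum is the squared distance from the score vector to a fixed closed set containing the origin. The scores are bounded by $2^{O(k^2)}$, so rounding them to $O(k^3)$ bits changes the optimum by less than $g^2/64$. Lemma 3.1(b), scaling and translation then give the prescribed penalty and scores in $[0,1]$.

An algorithm with running time $O(n^{c\sqrt{\log n}})$ would now decide the formula in time $2^{O(ck^3)+O(k^2)}$. For small $c$, this contradicts ETH. □

COROLLARY 3.11. *Assume ETH. In either scenario, and for every fixed positive penalty as above, the decision version of Problem 2.2 is in NP but is neither in P nor NP-hard.*

PROOF. Some optimum takes all its values at critical points, so Lemma 2.3(c) gives a short certificate. Theorem 3.10 excludes membership in P. If the problem were NP-hard, Theorem 2.6 would solve 3-SAT in quasi-polynomial time. □

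## 4. RELATED WORK

We compare our results with three lines of research.

ISOTONIC SMOOTHING.
The formulation and the recursion come from Punera and Ghosh [13], who obtained $O(n^2\log n)$ time for $L_1$ error. With zero penalties the problem is convex, and on trees it takes $O(n\log n)$ time for both squared error [12] and $L_1$ error [15]. Benabbas et al. [1] study another convex variant, in which a parent dominates the sum of its children.

PIECEWISE QUADRATIC DYNAMIC PROGRAMMING.
Passing exact value functions up a tree is an established method. It gives quadratic-time algorithms for convex quadratic optimization with indicators [2] and for box-constrained quadratic programs [4]. In both cases the value functions have linearly many pieces. The analysis in [4] also uses the absence of convex kinks, as our Lemma 2.3(a) does.

Kolmogorov, Pock and Rolínek [9] note that piecewise quadratic messages can be computed exactly for certain nonconvex edge penalties, but may have exponentially many breakpoints. For Problem 2.2, our bounds place the worst-case number of pieces strictly between polynomial and exponential. This part needs no hypothesis, since each selected point in Section 3 gives a separate local minimum.

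QUASI-POLYNOMIAL COMPLEXITY.
Parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints in the worst case, by results of Gusfield [6] and Carstensen [3]; see also [5, 10]. Theorem 2.6 follows the halving pattern of that upper bound. Recursion (3) borrows the plan of that lower bound, in which a constant number of recursive copies multiplies the number of pieces by a large factor. Those constructions use wide layered graphs, whereas ours passes information through real values on a tree.

Natural problems of quasi-polynomial complexity include computing the VC dimension [11] and Global Label Min-Cut [8]. We are not aware of earlier counterparts to the separation argument of Section 2.3 or the substitution argument of Section 3.3, which produce the exponent $\sqrt{\log n}$.

## 5. CONCLUSION AND FUTURE WORK

Under ETH, exact least-squares smoothing on a taxonomy takes time $n^{\Theta(\log n)}$ with arbitrary weights and $n^{\Theta(\sqrt{\log n})}$ with equal weights. One dynamic program attains both bounds.

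The lower bounds concern exact or high-precision solutions on worst-case trees. For strict instances, restricting values to a grid gives additive error $\epsilon$ in time polynomial in $n$, $B$, $W$ and $1/\epsilon$. Our reductions show that, under ETH, the dependence on $1/\epsilon$ cannot be made polylogarithmic. It remains to determine the constants in the exponents, and whether Theorem 2.8 is tight for all intermediate weight ratios.
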